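# On Feature Diversity and the Optimal Rate of Efficient Learning in Energy-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood learns an energy-based model (EBM) with $D$ features from $m$ examples at the rate $D/m$, but it is intractable in general. We show that feature diversity determines the rate attainable by a tractable method. Suppose that the feature vector has norm at most $A$ and that, with probability $\tau$, one step of a given sampler changes each unit combination of the features by at least $\vartheta$. We give a variant of contrastive divergence, using one sampler step per example, whose excess log-loss is $O(A^2/(\tau\vartheta^2m))$. For bounded features of constant diversity, this is $O(D/m)$ as soon as $m$ is nearly linear in $D$. The sampler is not required to mix, or even to be ergodic. We also prove a matching lower bound for all learners that evaluate the features subexponentially many times. The proof rests on a corrected update whose stationary law is exactly a Gaussian centered at the unknown weights, and on a smoothed logarithmic Sobolev inequality showing that diverse features bring the weights to this law quickly.

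## 1 Introduction

An energy-based model describes data by assigning a scalar energy to each configuration, with low energy marking the plausible ones [1]. The energy does not have to be normalized. This makes EBMs easy to design for regression, classification and generation, and it is also what makes them hard to train.

Formally, let $\Phi=(\phi_1,\dots,\phi_D)$ be a feature map on a space $\mathcal X$ with a finite base measure $\nu$, and assume $\|\Phi(x)\|\le A$ for all $x$, where $\|\cdot\|$ is the Euclidean norm. A weight vector $w$ defines an energy and a distribution,

$$G_w(x)=\sum_{i=1}^D w_i\phi_i(x),\qquad p_w(dx)\propto e^{-G_w(x)}\nu(dx).\tag{1}$$

We observe $m$ independent examples from $p_{w^*}$, where $w^*$ lies in a known closed convex set $\mathcal W$ of diameter at most $B$. The generalization error of an estimate $\hat w$ is its excess expected log-loss, $\mathrm{KL}(p_{w^*}\|p_{\hat w})$.

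Laakom et al. [2] asked whether EBMs with less redundant features generalize better. They bounded the gap between the true and the empirical energy in terms of pairwise distances between features. Such a bound does not show that the right model is learned, or that it can be found efficiently. We study these two questions.

Training usually relies on a *sampler*: a measurable family of Markov kernels $(K_v)_{v\in\mathcal W}$, with $K_v$ reversible for $p_v$. Metropolis–Hastings, random-scan Gibbs and Metropolis-adjusted Langevin steps are examples. A *contrast at $v$* is the vector

$$\psi=\Phi(X')-\Phi(X),\qquad X\sim p_{w^*},\quad X'\sim K_v(X,\cdot).$$

It costs one example and one sampler step. We denote its law by $Q_v$ and use it to measure diversity.

**Definition 1 (contrastive $(\vartheta,\tau)$-diversity).** Let $0<\vartheta\le2A$ and $0<\tau\le1$. The features are $(\vartheta,\tau)$-diverse if, for all $v\in\mathcal W$ and all unit vectors $u$,

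$$\mathbb E_{Q_v}\min\{(u^\top\psi)^2,\vartheta^2\}\ge\tau\vartheta^2.\tag{2}$$

Their *redundancy* is $r=A^2/(\tau\vartheta^2)$.

Condition (2) holds if $|u^\top\psi|\ge\vartheta$ with probability $\tau$, which is a small-ball condition in the sense of [3]. For $\vartheta=2A$, it is just a lower bound on the smallest eigenvalue of $\mathbb E\psi\psi^\top$. It fails if a feature is constant, duplicated, or a linear combination of the others. Summing (2) over a basis gives $r\ge D/4$, and $\vartheta\le 2A$ gives $r\ge1/(4\tau)$. The definition differs from the one in [2], for a reason explained in Section 2.5.

Diversity has been promoted for the weights [4] and the activations [5, 6] of neural networks. Tractable training of EBMs has a separate literature, built on pseudolikelihood [7], contrastive divergence (CD) [8], score matching [9] and noise-contrastive estimation [10]. One group of guarantees assumes mixing. Score matching is efficient under isoperimetry [11], and the analyses of CD in [12, 13] require a number of sampler steps set by a spectral gap. A second group avoids mixing and gives polynomial bounds on the error in the weights [14–17]. Converting that error into a distance between distributions is costly. For features bounded by one, a squared error of $D/m$ only implies a divergence of order $D^2/m$. This loss is visible even for pairwise binary models: the bounds of [18] are nearly linear in $D$ for certain rapidly mixing classes, but quadratic under a width bound alone. To our knowledge, no tractable method was known to avoid the loss for general features without mixing.

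In this paper, we avoid it by controlling the whole distribution of the error. Our contributions are the following:

- We give a one-pass algorithm that returns, up to total variation $\delta$, a draw from $\mathcal N(w^*,\eta I)$ with known $\eta=\tilde O(1/(\tau\vartheta^2m))$ (Theorem 1).
- We show that its averaged iterate has generalization error $O(r\log(1/\delta)/m)$ once $m=\tilde\Omega(r/\tau)$ (Theorem 2). This covers conditional EBMs, and discrete or continuous Markov random fields of any fixed order (Corollary 1 and Theorem 3).
- We prove that this rate is optimal in $A,\vartheta,\tau,m$ and $\delta$ for efficient learners with black-box access to the features (Theorem 4).

## 2 PAC-learning of EBMs With Contrastive Diversity

We assume throughout that the features are $(\vartheta,\tau)$-diverse. The letters $C,c$ denote universal positive constants, and $\delta\in(0,1/2]$. Proofs are deferred to the supplementary material.

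We first recall the *CD step* of size $\eta$ [8]. It draws a contrast $\psi$ at the current weights $w$ and moves to the projection of $w+\eta\psi$ on $\mathcal W$. Our second update uses a fixed finite list $\mathcal V$ of points of $\mathcal W$, called the *pool*.

**Definition 2 (corrected step of size $\eta$).** Draw $v$ uniformly from $\mathcal V$ and draw a contrast $\psi$ at $v$. Move from $w$ to $w+\eta\psi$ with probability

$$\tfrac12\min\Big\{1,\ \exp\big(-(w-v)^\top\psi-\tfrac\eta2\|\psi\|^2\big)\Big\},\tag{3}$$

and stay at $w$ otherwise. There is no projection.

Write $\ell_v=(v-w^*)^\top\psi$.

**Lemma 1.** *For every $v\in\mathcal W$, we have $\mathbb E_{Q_v}e^{\ell_v}=1$. For every pool and every $\eta>0$, the corrected step is reversible with respect to $\mathcal N(w^*,\eta I)$.*

The rule (3) involves neither $w^*$ nor a normalizing constant, yet its stationary law is centered exactly at $w^*$. The mechanism is that of Creutz's demon [19], an auxiliary variable that exchanges energy with a system. Hasenbusch, Pinn and Wieczerkowski [20] estimated couplings by bringing such demons into contact with successive independent configurations. In (3), the weights themselves act as a Gaussian demon. The first identity in the lemma is a fluctuation relation of a familiar kind [21]. Our main task is to bound the number of examples needed to reach equilibrium in high dimension.

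Algorithm 1, listed in Section 3, has three stages: CD steps, corrected steps with occasional added noise, and averaging. It works in epochs of length $T$, where

$$L=\big\lceil2\log(m/\delta)+\log_2(2+B\vartheta)\big\rceil,\qquad T=\Big\lfloor\frac m{3L}\Big\rfloor,\qquad\eta_*=\frac{C_2}{\tau\vartheta^2T}.\tag{4}$$

We assume that

$$m\ge C_3\,rL^3/\tau.\tag{5}$$

Here $C_2=\max\{e^2C_1,256\}$, with $C_1$ from Lemma 4 below, and $C_3$ is a sufficiently large universal constant.

### 2.1 Distribution of the Learned Weights

We call a pool *good* if $\frac1{|\mathcal V|}\sum_{v\in\mathcal V}Q_v(|\ell_v|\ge4)\le\tau/2$.

**Lemma 2.** *Under (5), with probability at least $1-\delta/8$, Stage 1 returns a good pool and a point $w^0$ with $\|w^0-w^*\|\le16/\vartheta$.*

To study the corrected step, we use the coordinate $z=(w-w^*)/\sqrt\eta$. Let $\gamma$ denote both the standard Gaussian measure and its density, and let $P$ be the transition operator on $L^2(\gamma)$. For a probability density $f$ with respect to $\gamma$, define

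$$\mathrm{Ent}(f)=\int f\log f\,d\gamma,\qquad\mathcal E(f)=\langle\sqrt f,(I-P)\sqrt f\rangle,$$

$$\mathcal E_\xi(f)=\int\big(\sqrt{f(z+\xi)}-\sqrt{f(z)}\big)^2\min\{\gamma(z),\gamma(z+\xi)\}\,dz.$$

The usual route to convergence is an inequality $\mathrm{Ent}(f)\lesssim\mathcal E(f)$. No such inequality holds here in general: with integer features, the chain never leaves a translate of a lattice. The next two lemmas show that, after a little smoothing, such obstructions have an exponentially small effect.

**Lemma 3.** *Let $U$ have density $F$ with respect to $\gamma$ and finite second moments. If $0<\|\zeta\|\le1$, then*

$$(\mathbb E\,\zeta^\top U)^2\le C\,\mathcal E_\zeta(F)\big(1+\mathbb E(\zeta^\top U)^2\big)+Ce^{-2/\|\zeta\|^2}.$$

**Lemma 4 (smoothed logarithmic Sobolev inequality).** *Suppose that the pool is good, $\sigma^2\le1/2$ and $4\eta A^2\le\tau\sigma^2$. Put $N=1/(\eta\vartheta^2)$ and $\varepsilon=\exp(-\sigma^2/(16\eta A^2))$. Let $Z$ have density $f$, with $\mathbb Ee^{\|Z\|^2/8}\le e^{300N}$. Let $\tilde f$ be the density of $\sqrt{1-\sigma^2}Z+\sigma G$, where $G\sim\gamma$ is independent of $Z$. Then, for a universal $C_1\ge1$,*

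$$\max\big\{2\,\mathrm{Ent}(\tilde f),\ \|\mathbb EZ\|^2\big\}\le\frac{C_1N}\tau\big(\mathcal E(f)+\varepsilon\big).$$

Thus, diversity sets the relaxation time $1/(\eta\tau\vartheta^2)$ of the weights, however slowly the sampler explores $\mathcal X$. This gives our first main result.

**Theorem 1.** *Under (5), the output $\tilde w$ of Stage 2 satisfies*

$$d_{\mathrm{TV}}\big(\mathrm{Law}(\tilde w),\ \mathcal N(w^*,\eta_*I)\big)\le\delta,\qquad\text{where }\ \eta_*\le\frac{CL}{\tau\vartheta^2m}.$$

For comparison, the classical normal approximation of maximum likelihood in exponential families assumes $m\gg D^2$ [22]. When $r=O(D)$ and $\tau$ is constant, Theorem 1 holds from $m=\tilde O(D)$ onward, jointly in all coordinates. Since $\eta_*$ is known, any test or confidence region for a Gaussian mean can be applied to $\tilde w$, with its error probability changed by at most $\delta$.

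### 2.2 Generalization Bound

An isotropic error is unlikely to align with the feature vector of any given configuration. This is what removes the extra factor $D$. Averaging the iterates, as in [23], also removes the factor $L$.

**Theorem 2.** *Under (5), with probability at least $1-\delta$, the output $\hat w$ of Algorithm 1 satisfies*

$$\mathrm{KL}(p_{w^*}\|p_{\hat w})\le C\,\frac{A^2\log(1/\delta)}{\tau\vartheta^2\,m}.\tag{6}$$

If $|\phi_i|\le1$ and $\vartheta,\tau$ are constants, (6) has the order $D/m$ of maximum likelihood. The size of the weights enters only through the logarithm in (5).

### 2.3 Regression, Classification and Implicit Regression

In supervised tasks, the model is $p_w(dy\mid x)\propto e^{-w^\top\Phi(x,y)}\nu(dy)$, and the inputs have an arbitrary unknown law $\mu$. A sampler keeps $x$ fixed and updates $y$ reversibly for $p_v(\cdot\mid x)$.

**Corollary 1.** *In this setting, Theorem 1 holds unchanged, and Theorem 2 holds with left-hand side $\mathbb E_{x\sim\mu}\mathrm{KL}\big(p_{w^*}(\cdot\mid x)\,\|\,p_{\hat w}(\cdot\mid x)\big)$.*

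The classification energy $-yG_w(x)$ has this form. So does the regression energy $\frac12(G_w(x)-y)^2$ for bounded $y$, once $y^2/2$ is absorbed into $\nu$ and the term free of $y$ is dropped. The implicit regression energy $\frac12(G^{(1)}(x)-G^{(2)}(y))^2$ belongs to the larger linear model whose features are products of pairs of the original ones.

### 2.4 Markov Random Fields

We next verify Definition 1 for a broad family of models. Let $\nu=\nu_0^{\otimes n}$, where $\nu_0$ is any probability measure that can be sampled. Let $e_0=1,e_1,\dots,e_q$ be orthonormal in $L^2(\nu_0)$ and bounded by $b$. Fix a set $\mathcal I$ of $D$ nonzero multi-indices $\alpha\in\{0,\dots,q\}^n$, each with at most $k$ nonzero entries, and put $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$. Consider the energies

$$\sum_{\alpha\in\mathcal I}c_\alpha e_\alpha(x),\qquad\text{with}\quad\max_i\sum_{\alpha:\,\alpha_i\ne0}|c_\alpha|\le\lambda.\tag{7}$$

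They include higher-order Boltzmann machines without hidden units, models over finite alphabets, and polynomial or trigonometric energies on a cube or a torus.

**Lemma 5.** *After an explicit rescaling of the features, the family (7) has a polynomial-time sampler for which $1/\vartheta$, $1/\tau$ and $A^2/D$ are bounded in terms of $k,q,b,\lambda$ only.*

**Theorem 3.** *There is $C'=C'(k,q,b,\lambda)$ with the following property. Given $m\ge C'D\log^3(2D/\delta)$ examples from a model (7), a polynomial-time algorithm returns coefficients whose generalization error is at most $C'D\log(1/\delta)/m$ with probability at least $1-\delta$.*

The sample size is therefore nearly linear in the number of parameters at every interaction order. The constant $\lambda$ is arbitrary, so the family includes models whose normalizing constants are NP-hard to approximate [24].

### 2.5 Lower Bound

We now show that the dependence on diversity in (6) is unavoidable. The learner below knows $\nu$, $\mathcal W$ and the sampler, and accesses $\Phi$ by evaluating it at points of its choice. Algorithm 1 is a learner of this kind.

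**Theorem 4.** *Let $\tau\le1/1200$, $\delta\le1/64$, $A\ge4\vartheta\sqrt D$ and $m\ge r\log(1/\delta)$. For every even $n\ge C\log(m/\delta)$, there is a family of EBMs on $n+D+1$ bits, with common $\nu$, $\mathcal W$ and sampler, such that:*

1. *Every member has $D$ features that are $(\vartheta,\tau)$-diverse and satisfy $\|\Phi\|\le A$.*
2. *Every learner that uses $m$ examples and at most $2^{n/4}$ evaluations of $\Phi$ has, on some member and with probability at least $\delta$,*
$$\mathrm{KL}(p_{w^*}\|p_{\hat w})\ge c\,\frac{A^2\log(1/\delta)}{\tau\vartheta^2\,m}.$$
3. *With unlimited evaluations, error $C\log(1/\delta)/m$ is attainable on every member with probability at least $1-\delta$.*

The cost of redundancy in this family is thus computational. As in [25], the obstacle is that estimating a weight can require estimating a normalizing constant. In contrast to [25], our learner sees the entire sample.

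Theorem 4 also explains our choice of definition. The pairwise diversity of [2] is $\frac12\sum_{i\ne j}(\phi_i-\phi_j)^2=D\|\Phi\|^2-(\sum_i\phi_i)^2$. For $D\ge2$, add to $\Phi$ a long constant vector whose entries sum to zero. The ratio of the pairwise diversity to its largest possible value, $D\sup_x\|\Phi(x)\|^2$, then tends to one. The distributions $p_w$ do not change, so the lower bound remains as it was.

### 2.6 General Discussion

Theorems 2 and 4 identify $r/m$ as the worst-case rate of efficient black-box learning. In this precise sense, less redundant features do generalize better, as proposed in [2].

The results have limits. The model is well specified. The features are fixed before training, so they are either designed by hand or learned on separate data. The algorithm is given $A,B,\vartheta$ and $\tau$. We do not know whether the factor $L^3/\tau$ in (5) is needed. Finally, we learn the energy, and generating new samples from it may remain hard.

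## 3 Simple Training Algorithm

Each step below uses a fresh example. The parameters are those of (4), together with $\eta_j=(1+j/L)\eta_*/2$ for $0\le j\le L$.

**Algorithm 1.**

1. **Warm start.** Begin at any point of $\mathcal W$. For $j=0,\dots,L-1$, put $R_j=\max\{2^{-j}B,32/\vartheta\}$ and make $T$ CD steps of size $R_j/(2A\sqrt T)$. Let $w^0$ be the final point. Let $\mathcal V$ list the $T$ points at which contrasts were drawn in the last epoch.
2. **Equilibration.** Draw $w\sim\mathcal N(w^0,\eta_0I)$. For $j=0,\dots,L-1$, choose $t$ uniformly from $\{0,\dots,T-1\}$, make $t$ corrected steps of size $\eta_j$, and add independent $\mathcal N(0,(\eta_{j+1}-\eta_j)I)$ noise. Call the result $\tilde w$.
3. **Averaging.** Starting from $w_1=\tilde w$, generate $w_2,\dots,w_{LT}$ by corrected steps of size $\eta_*$. Return $\hat w=\frac1{LT}\sum_tw_t$.

The algorithm uses at most $m$ sampler steps, $2m$ feature evaluations and $m/3$ projections on $\mathcal W$. It needs $O(mD)$ further operations on real numbers.

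## 4 Conclusion

We measured the diversity of features by their response to one sampler step, and showed that this quantity can replace mixing in the theory of EBM training. A corrected form of contrastive divergence turns the data into an almost exactly Gaussian estimate of the weights. Its average generalizes at a rate proportional to the redundancy, and no efficient black-box learner does better in the worst case. Natural next steps are misspecified models and features that are trained together with the weights.

## References

[1] Y. LeCun, S. Chopra, R. Hadsell, M. Ranzato, F. Huang. A tutorial on energy-based learning. In *Predicting Structured Data*, 2006.

[2] F. Laakom, J. Raitoharju, A. Iosifidis, M. Gabbouj. On feature diversity in energy-based models. arXiv:2306.01489, 2023.

[3] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[4] P. Xie, Y. Deng, E. Xing. On the generalization error bounds of neural networks under diversity-inducing mutual angular regularization. arXiv:1511.07110, 2015.

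[5] M. Cogswell, F. Ahmed, R. Girshick, L. Zitnick, D. Batra. Reducing overfitting in deep networks by decorrelating representations. *ICLR*, 2016.

[6] J. Zbontar, L. Jing, I. Misra, Y. LeCun, S. Deny. Barlow Twins: self-supervised learning via redundancy reduction. *ICML*, 2021.

[7] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[8] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[9] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[10] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation. *AISTATS*, 2010.

[11] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[12] B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.

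[13] P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.

[14] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[15] A. Shah, D. Shah, G. Wornell. On computationally efficient learning of exponential family distributions. arXiv:2309.06413, 2023.

[16] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. *NeurIPS*, 2023.

[17] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

[18] C. Daskalakis, V. Kandiros, R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

[19] M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.

[20] M. Hasenbusch, K. Pinn, C. Wieczerkowski. Canonical demon Monte Carlo renormalization group. *Phys. Lett. B*, 1994.

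[21] G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.

[22] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.

[23] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[24] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

[25] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.

[26] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[27] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[28] A. Guillin, C. Léonard, L. Wu, N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.

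[29] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[30] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[31] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplementary Material

## 5 Proofs

For $C_3$ large, (4), (5) and $r\ge1/(4\tau)$ imply

$$m\ge16L,\qquad e^{-L}\le\frac{\delta^2}{m^2},\qquad T\ge\frac m{4L}\ge\frac{C_3rL^2}{4\tau},\qquad\eta_*A^2\le\frac\tau{64L^2}.\tag{8}$$

We also use $\|\psi\|\le2A$ throughout.

### 5.1 Proof of Lemma 1

The density of $p_{w^*}$ with respect to $p_v$ is proportional to $e^{(v-w^*)^\top\Phi}$. Therefore

$$e^{\ell_v/2}\,p_{w^*}(dx)K_v(x,dx')\ \propto\ e^{(v-w^*)^\top(\Phi(x)+\Phi(x'))/2}\,p_v(dx)K_v(x,dx').$$

By reversibility, the right side is symmetric in $x$ and $x'$. Hence the measure $\bar Q_v=e^{\ell_v/2}Q_v$ is invariant under $\psi\mapsto-\psi$, and

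$$\mathbb E_{Q_v}e^{\ell_v}=\int e^{\ell_v/2}d\bar Q_v=\int e^{-\ell_v/2}d\bar Q_v=1.$$

In the coordinate $z$, the proposed jump is $\xi=\sqrt\eta\,\psi$, and the exponent in (3) equals $\ell_v-z^\top\xi-\|\xi\|^2/2$. For $z\sim\gamma$ and a given $v$, the accepted pairs $(z,\psi)$ therefore have the measure

$$\tfrac12\min\{\gamma(z),e^{\ell_v}\gamma(z+\xi)\}\,dz\,Q_v(d\psi)=\tfrac12\min\{e^{-\ell_v/2}\gamma(z),e^{\ell_v/2}\gamma(z+\xi)\}\,dz\,\bar Q_v(d\psi).\tag{9}$$

This measure is invariant under $(z,\psi)\mapsto(z+\xi,-\psi)$, which is detailed balance. Averaging over $v$ preserves it. ∎

### 5.2 Proof of Lemma 2

Consider an epoch with radius $R\ge32/\vartheta$ and iterates $w_1,\dots,w_{T+1}$, and suppose that $\|w_1-w^*\|\le R$. Put

$$s=\frac1{\vartheta R}\le\frac1{32},\qquad\kappa=\frac{A\sqrt T}\vartheta,\qquad V_t=\frac{\kappa\|w_t-w^*\|^2}{R^2},\qquad Z_t=-(w_t-w^*)^\top\psi_t.$$

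By (8), we have $100L/\tau\le\kappa\le\tau T/200$ for $C_3$ large. Projection does not increase the distance to $w^*$, so expanding the square gives

$$V_{t+1}\le V_t-sZ_t+\kappa/T.\tag{10}$$

Define $\chi(z)=1-e^{-sz}+s(e^{-z}-1)$. Its derivative $se^{-sz}(1-e^{-(1-s)z})$ is nonnegative for $z\ge0$. On $[0,1/(8s)]$, concavity of the last factor shows that the derivative is at least $e^{-1/8}(1-e^{-31/8})\,8s^2z$. Moreover, $\chi(-z)-\chi(z)=2(s\sinh z-\sinh sz)\ge0$ for $z\ge0$. Together these give $\chi(z)\ge\frac1{20}\min\{1,(8sz)^2\}$ for all $z$.

Let $\mathbb E_t$ denote expectation given the past. Lemma 1 gives $\mathbb E_te^{-Z_t}=1$, and so

$$h_t:=1-\mathbb E_te^{-sZ_t}=\mathbb E_t\chi(Z_t)\ge\tfrac1{20}\,\mathbb E_t\min\{1,(8sZ_t)^2\}.\tag{11}$$

*The radius halves.* If $V_t\ge\kappa/64$, then $\|w_t-w^*\|\ge R/8$, and (2) gives $h_t\ge\tau/20$. In every case $h_t\ge0$. By (10),

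$$\mathbb E_te^{V_{t+1}}\le e^{-\tau/25}e^{V_t}+e^{\kappa/64+1/200}.$$

Iterating from $V_1\le\kappa$ gives $\mathbb Ee^{V_{T+1}}\le(30/\tau)e^{\kappa/64}$. By Markov's inequality,

$$\mathbb P\big(\|w_{T+1}-w^*\|>R/2\big)=\mathbb P(V_{T+1}>\kappa/4)\le(30/\tau)e^{-15\kappa/64}\le e^{-L}.$$

Since $R_0\ge B$ and $R_j/2\le R_{j+1}$, this applies to the epochs in turn. The last radius is $32/\vartheta$ by the choice of $L$.

*The pool is good.* Summing (10) gives $\sum_tsZ_t\le2\kappa$. The process $\exp\sum_{i\le t}(h_i-sZ_i)$ is a supermartingale. Thus, with probability at least $1-e^{-L}$,

$$\sum_th_t\le2\kappa+L\le3\tau T/200.$$

In the last epoch $8s=1/4$, so (11) gives $Q_{w_t}(|\ell_{w_t}|\ge4)\le20h_t$. The average of these probabilities is at most $0.3\tau$.

The total failure probability is at most $(L+1)e^{-L}\le\delta/8$. ∎

### 5.3 Proof of Lemma 3

By rotation, we may take $\zeta=(b,0,\dots,0)$ with $0<b\le1$. Let $\varphi$ be the standard normal density on $\mathbb R$. Poisson summation gives

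$$\Theta(u):=b\sum_{j\in\mathbb Z}\varphi(u+jb)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/b^2}\cos(2\pi lu/b).$$

The mean of the discrete Gaussian on $u+b\mathbb Z$ is $a(u)=-\Theta'(u)/\Theta(u)$. It is $b$-periodic, and the formula shows that $|a(u)|\le e^{-1/b^2}$. Define

$$g(u)=b\sum_{j\ge1}(u+jb-a(u))\varphi(u+jb)=-b\sum_{j\le0}(u+jb-a(u))\varphi(u+jb).$$

Then

$$g(u-b)-g(u)=b\,(u-a(u))\,\varphi(u).\tag{12}$$

Let $t=\max\{|u|,|u+b|\}$, so that $\varphi(t)=\min\{\varphi(u),\varphi(u+b)\}$. Use the first expression for $g$ when $u\ge-b/2$, and the second otherwise. In both cases,

$$|g(u)|\le\varphi(t)\,b\sum_{j\ge0}(t+jb+1)e^{-tjb-j^2b^2/2}\le C(1+bt)\varphi(t).\tag{13}$$

The last step uses $bt/(1-e^{-bt})\le1+bt$ and $b\sum_j(jb+1)e^{-j^2b^2/2}\le C$.

Multiply (12) by $F$ and integrate. The other $D-1$ coordinates are integrated against their Gaussian measure, which we omit from the notation. All integrals converge by (13), and a change of variable gives

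$$b\,\mathbb EU_1-b\,\mathbb Ea(U_1)=\int\big(F(u+b)-F(u)\big)g(u)\,du.$$

Factor $F(u+b)-F(u)$ as the difference times the sum of the square roots. By Cauchy–Schwarz and (13), the square of the right side is at most

$$C\,\mathcal E_\zeta(F)\int\big(F(u)+F(u+b)\big)(1+b^2t^2)\varphi(t)\,du.$$

Since $t\le\min\{|u|,|u+b|\}+b$, the last integral is at most $C(1+b^2\mathbb EU_1^2)$. The bound on $a$ completes the proof. ∎

### 5.4 Proof of Lemma 4

The assumptions, together with $D\le4r$ and $\vartheta\le2A$, give

$$D\le\sigma^2N,\qquad e^{-\sigma^2N}\le\varepsilon.\tag{14}$$

*Step 1: reduction to a conditional mean.* Let $\rho=\sqrt{1-\sigma^2}$, $Y=\rho Z+\sigma G$ and $U=\sigma Z-\rho G$. This change of variables is orthogonal, so $(Y,U)$ has density $f(\rho y+\sigma u)$ with respect to $\gamma\otimes\gamma$. Thus $\tilde f(y)=\int f(\rho y+\sigma u)\gamma(du)$, and given $Y=y$, the vector $U$ has density $F_y(u)=f(\rho y+\sigma u)/\tilde f(y)$. Put

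$$M=\mathbb E[U\mid Y]/\sigma=\mathbb E[Z-\rho G/\sigma\mid Y].$$

Differentiating the Gaussian kernel gives $\nabla\log\tilde f(Y)=\rho M$. The Gaussian logarithmic Sobolev inequality [26] states that $2\,\mathrm{Ent}(\tilde f)\le\mathbb E\|\nabla\log\tilde f(Y)\|^2$. Also, $\mathbb EM=\mathbb EZ$. It therefore suffices to bound $\mathbb E\|M\|^2$.

*Step 2: one direction.* Fix $\xi$ with $0<\|\xi\|\le2A\sqrt\eta$. Let $\zeta=\xi/\sigma$ and $b=\|\zeta\|$. Then $b\le1$ and $e^{-1/(4b^2)}\le\varepsilon$. By conditional Jensen and Markov's inequality,

$$\mathbb P\big(\mathbb E[(\zeta^\top G)^2\mid Y]>1\big)\le e^{-1/(4b^2)}\,\mathbb Ee^{(\zeta^\top G)^2/(4b^2)}\le\sqrt2\,\varepsilon.$$

Outside this event, the identity $\rho U=\sigma Y-G$ gives $\mathrm{Var}(\zeta^\top U\mid Y)\le2$. The conditional mean of $\zeta^\top U$ is $\xi^\top M$. Lemma 3, applied to $F_Y$, then gives

$$(\xi^\top M)^2\le C\,\mathcal E_\zeta(F_Y)\big(3+(\xi^\top M)^2\big)+C\varepsilon.$$

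Using $\min\{1,x\}\le4x/(3+x)$ and taking expectations, we obtain

$$\mathbb E\min\{1,(\xi^\top M)^2\}\le C\,\mathbb E\,\mathcal E_\zeta(F_Y)+C\varepsilon.$$

Let $\gamma_y$ be the Lebesgue density of $\mathcal N(\rho y,\sigma^2I)$. The substitution $z=\rho y+\sigma u$ shows that

$$\mathbb E\,\mathcal E_\zeta(F_Y)=\int\big(\sqrt{f(z+\xi)}-\sqrt{f(z)}\big)^2\int\min\{\gamma_y(z),\gamma_y(z+\xi)\}\,\gamma(dy)\,dz.$$

This is at most $\mathcal E_\xi(f)$, because $\int\gamma_y(z)\gamma(dy)=\gamma(z)$. Hence

$$\mathbb E\min\{1,(\xi^\top M)^2\}\le C\big(\mathcal E_\xi(f)+\varepsilon\big),\tag{15}$$

which also holds trivially for $\xi=0$.

*Step 3: averaging over contrasts.* Let

$$\Lambda=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\min\{1,e^{\ell_v}\}\,Q_v,$$

a measure of mass at most one. We have $\mathcal E(f)=\frac12\iint(\sqrt{f(z')}-\sqrt{f(z)})^2P(z,dz')\gamma(dz)$, so (9) gives

$$\mathcal E(f)\ge\tfrac14\int\mathcal E_{\sqrt\eta\psi}(f)\,\Lambda(d\psi).$$

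Since the pool is good, (2) gives $\int\min\{1,(u^\top\psi)^2/\vartheta^2\}\,d\Lambda\ge e^{-4}\tau/2$ for every unit vector $u$. We apply this with $u=M/\|M\|$ and use $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$ to get

$$\int\min\{1,\eta(\psi^\top M)^2\}\,\Lambda(d\psi)\ge\frac{e^{-4}\tau}2\min\{1,\|M\|^2/N\}.$$

Integrating (15) against $\Lambda$ now yields

$$\mathbb E\min\{N,\|M\|^2\}\le\frac{CN}\tau\big(\mathcal E(f)+\varepsilon\big).\tag{16}$$

*Step 4: removing the truncation.* We have $\|M\|^2\le\mathbb E[2\|Z\|^2+2\|G\|^2/\sigma^2\mid Y]$. We use conditional Jensen, the bounds $x_+\le8e^{x/8}$ and $\mathbb Ee^{\|G\|^2/8}\le e^D$, and (14):

$$\begin{aligned}\mathbb E(\|M\|^2-5000N)_+&\le2\,\mathbb E(\|Z\|^2-2408N)_++\frac2{\sigma^2}\,\mathbb E(\|G\|^2-16\sigma^2N)_+\\&\le16e^{-N}+\frac{16}{\sigma^2}e^{D-2\sigma^2N}\le32N\varepsilon.\end{aligned}$$

Finally, $\|M\|^2\le5000\min\{N,\|M\|^2\}+(\|M\|^2-5000N)_+$. Together with (16), this proves the lemma. ∎

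### 5.5 Proof of Theorem 1

Condition on an outcome of Stage 1 for which the conclusion of Lemma 2 holds.

We first recall an entropy dissipation argument going back to [27]. The factor $\frac12$ in (3) makes $P$ the average of $I$ and a reversible Markov operator, so $0\preceq P\preceq I$. Using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we get

$$\begin{aligned}\mathrm{Ent}(f)-\mathrm{Ent}(Pf)&\ge\iint\big(\sqrt{f(z')}-\sqrt{Pf(z)}\big)^2P(z,dz')\gamma(dz)\\&\ge\int\big(Pf-(P\sqrt f)^2\big)d\gamma=\langle\sqrt f,(I-P^2)\sqrt f\rangle\ge\mathcal E(f).\end{aligned}\tag{17}$$

Let $f_j$ be the density of $(w-w^*)/\sqrt{\eta_j}$ at the start of epoch $j$ of Stage 2, with $f_L$ corresponding to $\tilde w$. After the corrected steps of epoch $j$, the density is $\bar f_j=\frac1T\sum_{t<T}P^tf_j$. The functional $\mathcal E$ is convex, since $(\sqrt x-\sqrt y)^2$ is jointly convex. Hence (17) gives $\mathcal E(\bar f_j)\le\mathrm{Ent}(f_j)/T$.

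Adding the noise and rescaling maps $z$ to $\sqrt{1-\sigma^2}z+\sigma G$, where

$$\sigma^2=\frac{\eta_{j+1}-\eta_j}{\eta_{j+1}}=\frac1{L+j+1}\in\Big[\frac1{2L},\frac12\Big].$$

So $f_{j+1}$ is the smoothing of $\bar f_j$ that appears in Lemma 4. By (8), we have $4\eta_jA^2\le\tau\sigma^2$ and $\varepsilon\le e^{-2L}$.

We next check the moment condition of that lemma. The initial law is $\mathcal N(z_0,I)$ with $\|z_0\|^2\le256/(\eta_0\vartheta^2)$, so $\int f_0^2d\gamma=e^{\|z_0\|^2}$. Every later operation is a Markov kernel preserving $\gamma$, and so cannot increase this integral. With $N=1/(\eta_j\vartheta^2)$, we have $\|z_0\|^2\le512N$ and $D\le N$. By Cauchy–Schwarz,

$$\int e^{\|z\|^2/8}\bar f_j\,d\gamma\le e^{256N}2^{D/4}\le e^{300N}.$$

Lemma 4 therefore applies. Since $N/(2\tau)\le T/C_2$, it gives

$$\mathrm{Ent}(f_{j+1})\le e^{-2}\big(\mathrm{Ent}(f_j)+Te^{-2L}\big).$$

Also, $\mathrm{Ent}(f_0)=\|z_0\|^2/2\le256\tau T/C_2\le T$. Hence $\mathrm{Ent}(f_L)\le2Te^{-2L}$. By Pinsker's inequality, the conditional law of $\tilde w$ is within $\sqrt Te^{-L}\le\delta/8$ of $\mathcal N(w^*,\eta_*I)$. Stage 1 fails with probability at most $\delta/8$, and the bound on $\eta_*$ follows from (8). ∎

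### 5.6 Proof of Theorem 2

Condition again on a successful Stage 1. By the previous proof, the rescaled iterates of Stage 3 can be coupled with a stationary chain $z_1,\dots,z_{m'}$, where $m'=LT\ge m/4$, so that the two agree with probability at least $1-\delta/8$.

Let $N=1/(\eta_*\vartheta^2)$ and $\Omega=\{z:\|z\|^2\le16N\}$. By (8), $N\ge\max\{D,L\}$, so $\gamma(\Omega^c)\le e^{D-2N}\le e^{-L}$. The stationary chain thus stays in $\Omega$ with probability at least $1-\delta/8$.

*The error is sub-Gaussian in every direction.* We use a discrete-time form of the Feynman–Kac argument of [28]. Fix $\lambda\in\mathbb R^D$. Let $h(z)=1_\Omega(z)e^{\lambda^\top z/2}$, and define the operator $\mathsf Sg=hP(hg)$. It is self-adjoint and preserves positivity. Its norm is therefore the supremum of its Rayleigh quotient over nonnegative $g$ supported in $\Omega$. Up to scaling, such a $g$ equals $e^{-\lambda^\top z/2}\sqrt f$ for a density $f$ supported in $\Omega$. If $Z$ has density $f$, Jensen's inequality bounds the quotient by

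$$\frac{1-\mathcal E(f)}{\mathbb Ee^{-\lambda^\top Z}}\le\exp\big(\lambda^\top\mathbb EZ-\mathcal E(f)\big).$$

Lemma 4 with $\sigma^2=1/2$ gives $\mathcal E(f)\ge\tau\|\mathbb EZ\|^2/(C_1N)-e^{-2L}$. Maximizing over $\mathbb EZ$, we find

$$\log\|\mathsf S\|\le\frac{C_1N\|\lambda\|^2}{4\tau}+e^{-2L}.$$

Since $\int h^2d\gamma\le e^{\|\lambda\|^2/2}$, it follows that

$$\mathbb E\prod_{t=1}^{m'}1_\Omega(z_t)e^{\lambda^\top z_t}=\langle h,\mathsf S^{m'-1}h\rangle\le\exp\big(1+C_1m'N\|\lambda\|^2/\tau\big).$$

Let $\mathcal G$ be the event that Stage 1 succeeds, the coupling succeeds and the chain stays in $\Omega$. Then $\mathbb P(\mathcal G^c)\le3\delta/8$. Taking $\lambda=\sqrt{\eta_*}\,u/m'$ gives, for every $u\in\mathbb R^D$,

$$\mathbb E\big[1_{\mathcal G}\,e^{u^\top(\hat w-w^*)}\big]\le e^{1+s^2\|u\|^2},\qquad s^2=\frac{4C_1}{\tau\vartheta^2m}.\tag{18}$$

*From weights to log-loss.* Let $X\sim p_{w^*}$ be independent of everything else, and set $Y=(\hat w-w^*)^\top(\Phi(X)-\mathbb E\Phi(X))$. By (1),

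$$\mathrm{KL}(p_{w^*}\|p_{\hat w})=\log\mathbb E_Xe^{-Y}.$$

For each fixed $X$, (18) and a Chernoff bound give $\mathbb P(\mathcal G,|Y|>t)\le2e\exp(-t^2/(16A^2s^2))$. Integrating this tail bound,

$$\mathbb E\big[1_{\mathcal G}\,\mathbb E_Xe^{Y^2/(32A^2s^2)}\big]\le1+2e\le7.$$

By Markov's inequality, with probability at least $1-\delta$ the event $\mathcal G$ holds and the inner expectation is at most $14/\delta$. Jensen's inequality then gives $\mathbb E_Xe^{Y^2/\kappa}\le2$, where $\kappa=32A^2s^2\log_2(14/\delta)$. A centered variable with this property satisfies $\log\mathbb E_Xe^{tY}\le C\kappa t^2$ for all real $t$ [29, Proposition 2.5.2]. Taking $t=-1$ proves (6). ∎

### 5.7 Proof of Corollary 1

Let $\mathcal Z(x)=\int e^{-w^{*\top}\Phi(x,y)}\nu(dy)$. Consider the joint model (1) with base measure $\mu(dx)\nu(dy)/\mathcal Z(x)$. At $w^*$ it is the law of the data, and at every $w$ its conditional law is $p_w(\cdot\mid x)$. The sampler is reversible for this joint model. Algorithm 1 never accesses the base measure, so Theorems 1 and 2 apply. By the chain rule, the expected conditional divergence is at most the joint divergence. ∎

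### 5.8 Proof of Lemma 5

*Features.* Write $\beta\succeq\alpha$ if $\beta$ agrees with $\alpha$ on the support of $\alpha$. Let $d_\alpha=|\{\beta\in\mathcal I:\beta\succeq\alpha\}|$, and take $\phi_\alpha=\sqrt{d_\alpha}\,e_\alpha$ and $w_\alpha=c_\alpha/\sqrt{d_\alpha}$. Each multi-index dominates at most $2^k$ multi-indices. Therefore

$$\|\Phi\|^2\le(2b^2)^kD=:A^2,\qquad\sum_{\beta\succeq\alpha}d_\beta\le2^kd_\alpha.\tag{19}$$

*Sampler.* We use the Edwards–Sokal representation [30]. The model is proportional to $\prod_\alpha g_\alpha(x)\,\nu(dx)$, where $g_\alpha=\exp(b^k|c_\alpha|-c_\alpha e_\alpha)\ge1$. Given $x$, mark each $\alpha$ independently with probability $1-1/g_\alpha(x)$. Let $F$ be the set of variables that occur in no marked term. Redraw these variables independently from $\nu_0$.

Under the model, the joint law of $x$ and the marks is proportional to $\prod_{\alpha\text{ marked}}(g_\alpha(x)-1)\,\nu(dx)$. The old and new values of $x_F$ are thus independent and identically distributed given the marks and the other variables. This proves reversibility. From any $x$, a given set of at most $k$ variables lies in $F$ with probability at least $\omega=\exp(-2kb^k\lambda)$.

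*A variance bound.* Fix a unit vector $u$. Let $U_j$ be the sum of $u_\alpha^2$ over supports of size $j$, and let $W_j=\sum_{l\ge j}U_l$. Put $\Gamma=(4b^2)^k$ and $\epsilon=\omega/(8\Gamma)$. Take the smallest $j\ge1$ with $W_{j+1}\le\epsilon W_j/2$. Since $W_1=1$ and $W_{k+1}=0$, it exists and satisfies

$$U_j\ge(\epsilon/2)^k,\qquad W_{j+1}\le\epsilon U_j.$$

Let $\mathcal J$ be the set of $\alpha\in\mathcal I$ whose support has size $j$ and lies in $F$. The sum $\sum_{\mathcal J}u_\alpha^2$ is at most $U_j$ and has mean at least $\omega U_j$. So it is at least $\omega U_j/2$ with probability at least $\omega/2$.

Fix $x$ and $F$ in this event, and expand $g=u^\top\psi$ in the orthonormal products of the redrawn variables. For $\alpha\in\mathcal J$, the coefficient $a_\alpha$ equals $\sqrt{d_\alpha}u_\alpha$ plus a term of size at most $b^k\sum_{\beta\succ\alpha}\sqrt{d_\beta}|u_\beta|$. By Cauchy–Schwarz and (19),

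$$a_\alpha^2\ge a_\alpha^2/d_\alpha\ge\tfrac12u_\alpha^2-(2b^2)^k\sum_{\beta\succ\alpha}u_\beta^2.$$

Summing over $\mathcal J$ gives $\|g\|_{L^2}^2\ge\omega U_j/4-\Gamma W_{j+1}\ge\omega U_j/8$.

*Anti-concentration.* We use the standard proof of hypercontractivity. If $\mathbb E[Y\mid X]=0$, expanding the fourth power gives $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2$. Write

$$g=g_0+\sum_{i\in F}\sum_{l=1}^qe_l(x_i')\,g_{il}(x'_{<i}),$$

where $g_0$ is constant and each $g_{il}$ has order at most $k-1$. Then $\|g\|_{L^4}^2\le g_0^2+4qb^2\sum_{i,l}\|g_{il}\|_{L^4}^2$. By induction on $k$, we get $\|g\|_{L^4}^2\le(4qb^2)^k\|g\|_{L^2}^2$. The Paley–Zygmund inequality now gives $|g|\ge\|g\|_{L^2}/2$ with probability at least $\frac9{16}(4qb^2)^{-2k}$. Thus (2) holds with

$$\vartheta^2=\frac{\omega(\epsilon/2)^k}{32},\qquad\tau=\frac\omega4(4qb^2)^{-2k}.\qquad∎$$

### 5.9 Proof of Theorem 3

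Let $\mathcal W$ be the set of weights allowed by (7). Its diameter is at most $2\lambda\sqrt D$, and projection on it is a convex quadratic program of polynomial size. By Lemma 5, we have $r/\tau=O(D)$ and $L=O(\log(m/\delta))$, with constants depending on $k,q,b,\lambda$. So (5) holds for $C'$ large, and Theorem 2 applies. ∎

### 5.10 Proof of Theorem 4

*Construction.* A configuration is a pair $(y,s)$ with $y\in\{0,1\}^n$ and $s\in\{0\}\cup\{\pm1\}^D$. Let $\mathbf e$ be the first basis vector of $\mathbb R^D$ and put $a=A/2$. For a set $H\subset\{0,1\}^n$, define

$$\Phi(y,s)=-a\,1_H(y)\,\mathbf e+2\vartheta s,\qquad\text{so that }\|\Phi\|\le A.$$

Let $\epsilon^2=r\log(1/\delta)/(10^5m)$, so that $c/m\le\epsilon^2\le1/4$. Put $h_0=2^{n/2}$. For an integer $h_1<h_0$, set

$$t_j=\frac1a\log\frac{2^n-h_j}{h_j}\quad(j=0,1),\qquad\Delta=t_1-t_0.$$

As long as $h_1\ge h_0/3$, lowering $h_1$ by one changes $a\Delta$ by $O(2^{-n/2})$. We can therefore choose $h_1\ge h_0/3$ with $a\Delta\in[\epsilon,2\epsilon]$.

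Let $\pi$ be the law of a vector $s$ that is uniform on $\{\pm1\}^D$ with probability $600\tau$, and zero otherwise. Take $\nu(y,s)=\pi(s)e^{2\vartheta t_0s_1}$ and $\mathcal W=\{t\mathbf e:t_0\le t\le t_1\}$. The members of the family are given by $|H|=h_j$ and $w^*=t_j\mathbf e$, for $j=0,1$.

Under $p_{t\mathbf e}$, the two components are independent, and $s$ has law $\pi_t\propto\pi(s)e^{-2\vartheta(t-t_0)s_1}$. In every member, $y\in H$ with probability exactly $1/2$. The sampler keeps $y$ and redraws $s$ from $\pi_t$. It is reversible and does not depend on $H$.

*Part 1.* Since $2\vartheta\Delta\le a\Delta\le1$, we have $\pi_t\ge e^{-2}\pi$ for $t\in[t_0,t_1]$. For a unit vector $u$ and uniform signs $s'$, the Paley–Zygmund inequality gives $|u^\top s'|\ge1/2$ with probability at least $3/16$. Considering only examples with $s=0$, we obtain

$$\mathbb P(|u^\top\psi|\ge\vartheta)\ge\frac{e^{-2}}2\cdot e^{-2}\cdot600\tau\cdot\frac3{16}\ge\tau.$$

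*Part 2.* Draw $H$ uniformly among the sets of size $h_j$. Reveal to the learner the labels $1_H(y_i)$ of its examples. Each evaluation of $\Phi$ then amounts to a membership query to $H$.

We compare this with an ideal experiment. There, the labels are fair coins, the $y_i$ are uniform strings, the $s_i$ have law $\pi_{t_j}$, and all of these are independent. Every query outside the sample is answered negatively.

The labels and the $s_i$ have the same law in both experiments. In both, given the labels, the strings are distinct except with probability at most $m^2/h_1$, and when distinct they form a uniformly random tuple of distinct strings. Given such a sample, any other string belongs to $H$ with probability at most $h_0/(2^n-m)$. We apply a union bound to the queries that the learner makes when all answers outside the sample are negative. The two experiments differ in total variation by at most

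$$\frac{2m^2}{h_1}+\frac{2^{n/4}h_0}{2^n-m}\le\delta.$$

In the ideal experiment, only the $s_i$ depend on $j$, and

$$m\,\mathrm{KL}(\pi_{t_0}\|\pi_{t_1})=m\log\big(1+600\tau(\cosh(2\vartheta\Delta)-1)\big)\le2400\,m\tau\vartheta^2\Delta^2\le\tfrac12\log(1/\delta).$$

By the Bretagnolle–Huber inequality [31], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the observations. Here that sum is at least $\sqrt\delta/2$.

Apply this to the test that selects the $t_j$ nearest to the first coordinate $\hat w_1$. For some $j$, the real experiment has $|\hat w_1-t_j|\ge\Delta/2$ with probability at least $\sqrt\delta/4-\delta\ge\delta$. The same then holds for some fixed $H$.

The log-odds of $\{y\in H\}$ equal $a(\hat w_1-t_j)$ under $p_{\hat w}$, and zero under $p_{w^*}$. On the event above, data processing gives

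$$\mathrm{KL}(p_{w^*}\|p_{\hat w})\ge\log\cosh(\epsilon/4)\ge c\,\epsilon^2.$$

*Part 3.* With unlimited evaluations, the learner can count $H$. For any $w^*=t\mathbf e\in\mathcal W$, the log-odds of $\{y\in H\}$ are $a(t-t_j)\in[-1,1]$, where $t_j$ is now known. By Hoeffding's inequality, inverting the observed frequency and clipping to $[t_0,t_1]$ gives $\hat t$ with $a^2(\hat t-t)^2\le C\log(1/\delta)/m$, with probability at least $1-\delta$. Since $|\phi_1|\le A$, Hoeffding's lemma bounds the divergence by $A^2(\hat t-t)^2/2\le C\log(1/\delta)/m$. ∎
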